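\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{obs}{Observation}
\newtheorem{con}{Condition}

\DeclareMathOperator{\KL}{D_{KL}}
\DeclareMathOperator{\ran}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Exact Criterion for the Free Energy Lemma\\
with Constant Diffusion and Solenoidal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biehl, Pollock and Kanai refuted the original free energy lemma with linear
counterexamples. We determine exactly when the lemma holds, for linear and
nonlinear systems of any dimension with a smooth positive ergodic density and
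constant diffusion and solenoidal matrices. The criterion is one matrix equation
that does not involve the density. For non-degenerate noise we also find every
free energy that satisfies the lemma, and the infimum of the average divergence
between variational density and posterior. We then treat the newer lemma, in
which beliefs are parameterised by the most likely internal coordinates given the
blanket. For constant matrices, non-degenerate noise and both Markov blanket
conditions, a pattern of solenoidal couplings permits exact inference of a
non-constant posterior if and only if it contains a triangle or one particular
four-cycle. The pattern proposed in reply to the critique contains neither. For
that pattern the obstruction persists with a coordinate-dependent solenoidal
matrix, provided the stationary current is integrable. We do not exclude
formulations that condition on the sensory coordinates alone, that concern paths,
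or that ask only for approximate gradient flows.
\end{abstract}

\section*{Overview}

The Free Energy Lemma of \citep{friston2013} states that the active and internal
coordinates of an ergodic system with a Markov blanket descend a variational free
energy. The internal coordinates are then said to encode the posterior over the
external ones. In \citep{biehl2021} four-dimensional Ornstein--Uhlenbeck
processes are used to show that the lemma can fail (Observation~4 there), and
that a variational density satisfying it can be far from the posterior
(Observation~5 there). These examples do not tell us which systems satisfy the
lemma, or whether a better variational density could have been chosen. They also
do not apply to the newer formulations \citep{friston2019,parr2020}, a point on
which the reply \citep{friston2021} relies. Here we take up all three matters.

Several later works bear on them. In \citep{aguilera2022} the assumptions of the
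newer formulations are found to hold only for a narrow set of weakly coupled
linear systems. In \citep[Lemma~2.1]{dacosta2021} a kernel condition
characterises the Gaussian densities for which the expected internal coordinates
determine the expected external ones. Conditions under which sparse dynamics
produce conditional independence are given in
\citep{heins2022,friston2023,sakthivadivel2026}. We indicate below where our
results meet these. We first fix the setting and then list the results.

Consider the stochastic differential equation
\begin{align}
  \dot x=f(x)+\omega,\qquad x=(\psi,s,a,\lambda)\in\RR^n,
\end{align}
with external, sensory, active and internal coordinates of arbitrary positive
dimensions $n_\psi,n_s,n_a,n_\lambda$. We abbreviate
\begin{align}
  b=(s,a),\qquad \alpha=(a,\lambda),\qquad \beta=(\psi,s),\qquad \pi=(s,a,\lambda).
\end{align}
The Gaussian white noise $\omega$ has covariance $2\Gamma$, where $\Gamma$ is
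constant and block diagonal over the four kinds of coordinates. The system is
ergodic. Its ergodic density $p$ and the marginals of $p$ are assumed to be
finite, smooth and positive. Capitals $\Psi,\Lambda,\Pi$ denote random variables
under $p$, and $p(\Psi|\pi)$ denotes the whole conditional density. Except in
Section~\ref{sec:statedep} we assume, as in \citep{friston2013,biehl2021}, that
\begin{align}\label{eq:flow}
  f=G\,\nabla\ln p,\qquad G=\Gamma+R,
\end{align}
with a constant antisymmetric (solenoidal) matrix $R$. This always holds for
Ornstein--Uhlenbeck processes \citep{kwon2005}. For nonlinear systems it is a
restriction, but it does not require $p$ to be Gaussian.

Unless we say otherwise, $\Gamma$ is positive definite. Every principal submatrix
of $G$ then has positive definite symmetric part. It is therefore invertible, and
its inverse has positive definite symmetric part too. The two notions of Markov
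blanket distinguished in \citep{biehl2021} are the following.

\begin{con}\label{con:flow}
(a) $f_\alpha$ does not depend on $\psi$, and (b) $f_\beta$ does not depend on
$\lambda$.
\end{con}

\begin{con}\label{con:fact}
$p(\psi,b,\lambda)=p(\psi|b)\,p(\lambda|b)\,p(b)$.
\end{con}

Sections~\ref{sec:sym}--\ref{sec:interp} follow the six steps into which
\citep{biehl2021} divides the argument of \citep{friston2013}. Three forms of the
lemma appear, called (i), (ii) and (iii) in order of increasing generality, and
form (i) is the original one. In the setting above, and under
Condition~\ref{con:flow}, our main observations are these.
\begin{itemize}
\item The Free Energy Lemma holds if and only if
$R_{a\psi}=R_{a\lambda}G_{\lambda\lambda}^{-1}R_{\lambda\psi}$. Every free energy
that satisfies it comes from a density of fixed shape that is translated linearly
with $\lambda$ (Observation~\ref{obs:fel}).
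\item In forms (i) and (ii) the lemma forces the gradients of the divergence with
respect to $a$ and $\lambda$ to vanish, even for degenerate noise. This answers a
question left open in \citep{biehl2021} (Observation~\ref{obs:grad}).
\item The infimum of the average divergence compatible with the lemma has a
closed form. Table~\ref{tab:summary} shows what can be achieved in each case
(Observations~\ref{obs:frozen}--\ref{obs:sharp}).
\item Under Condition~\ref{con:fact}, exactly $24$ of the $64$ patterns of
solenoidal coupling permit a non-constant posterior to be encoded by the most
likely internal coordinates given $b$. The pattern of \citep{friston2021} is not
among them (Observation~\ref{obs:graph}).
\item For that pattern the same conclusion holds when $R$ depends on the
coordinates, if the stationary current is integrable.
Condition~\ref{con:fact} then holds automatically (Observation~\ref{obs:chain}).
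\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
 & Condition~\ref{con:flow} & Conditions~\ref{con:flow} and \ref{con:fact}\\ \hline
form (i) & always frozen (if $p\to0$ at infinity) & always frozen\\
form (ii) & can be exact & always frozen\\
form (iii) & can be exact & never exact; can be arbitrarily close on average
\end{tabular}
\caption{Variational densities that satisfy the Free Energy Lemma, for constant
$R$, positive definite $\Gamma$, and $\Psi$ not independent of $\Pi$. ``Exact''
means equal to the posterior. ``Frozen'' means that the free energy is the same
as for a density that ignores $\lambda$.}
\label{tab:summary}
\end{table}

\section{Symmetries of the Ergodic Density}\label{sec:sym}

Condition~\ref{con:flow} is usually studied through the zeros of a Jacobian. We
integrate it instead, which turns it into a translation symmetry. For a density
$r$ write $\tau_t r=r(\,\cdot-t)$. Let $G_{\alpha x}$ and $G_{\beta x}$ consist
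of the rows of $G$ indexed by $\alpha$ and by $\beta$, and let
\begin{align}
  V=\ran G_{\alpha x}^\top,\qquad W=\ran G_{\beta x}^\top
\end{align}
be the subspaces of $\RR^n$ that these rows span. Subscripts on vectors select
components.

\begin{obs}\label{obs:sym}
Let $\Gamma$ be positive semidefinite. Condition~\ref{con:flow}(a) is equivalent
to
\begin{align}\label{eq:symV}
  p(\Psi|\pi+v_\pi)=\tau_{v_\psi}\,p(\Psi|\pi)
  \quad\text{for all $\pi$ and all $v\in V$,}
\end{align}
and Condition~\ref{con:flow}(b) is equivalent to
\begin{align}\label{eq:symW}
  p(\Lambda|\psi+w_\psi,b+w_b)=\tau_{w_\lambda}\,p(\Lambda|\psi,b)
  \quad\text{for all $\psi,b$ and all $w\in W$.}
\end{align}
\end{obs}

\begin{proof}
Assume Condition~\ref{con:flow}(a) and let $v=G_{\alpha x}^\top u$. By
Equation~\eqref{eq:flow}, $v\cdot\nabla\ln p=u\cdot f_\alpha$. Hence
\begin{align}
  \ln p(x+v)-\ln p(x)=\int_0^1u\cdot f_\alpha(\pi+tv_\pi)\dd t=:g(\pi)
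\end{align}
does not depend on $\psi$. Integrating $p(x+v)=e^{g(\pi)}p(x)$ over $\psi$ gives
$p(\pi+v_\pi)=e^{g(\pi)}p(\pi)$. The quotient of these two identities is
Equation~\eqref{eq:symV}.

Conversely, Equation~\eqref{eq:symV} says that $\ln p(\psi|\pi)$ is constant
along $V$, that is,
\begin{align}\label{eq:infV}
  G_{\alpha x}\nabla\ln p(\psi|\pi)=0.
\end{align}
It follows that
\begin{align}\label{eq:marginal}
  f_\alpha=G_{\alpha\pi}\nabla_\pi\ln p(\pi),
\end{align}
which does not depend on $\psi$. The second equivalence follows by exchanging
$\psi\leftrightarrow\lambda$ and $s\leftrightarrow a$.
\end{proof}

In particular, a system satisfying Condition~\ref{con:fact} satisfies
Condition~\ref{con:flow} precisely when
\begin{align}\label{eq:symboth}
  p(\Psi|b+v_b)=\tau_{v_\psi}p(\Psi|b),\qquad
  p(\Lambda|b+w_b)=\tau_{w_\lambda}p(\Lambda|b)
  \qquad(v\in V,\ w\in W).
\end{align}
No constraint falls on $p(b)$. For constant $G$, this describes the flows that
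satisfy both conditions, as asked for in \citep[footnote~7]{friston2021}.

\section{The Three Expressions in Partial Gradients}\label{sec:forms}

Three expressions for $f_\alpha$ are compared in \citep{biehl2021}:
\begin{description}
\item[(i)] $f_a=G_{aa}\nabla_a\ln p(\pi)$ and
$f_\lambda=G_{\lambda\lambda}\nabla_\lambda\ln p(\pi)$, used in
\citep{friston2013};
\item[(ii)] $f_\alpha=G_{\alpha\alpha}\nabla_\alpha\ln p(\pi)$, used in
\citep{friston2019};
\item[(iii)] Equation~\eqref{eq:marginal}, which \citep{biehl2021} identifies as
the general case.
\end{description}

\begin{obs}\label{obs:forms}
Let $\Gamma$ be positive semidefinite and assume Condition~\ref{con:flow}(a).
Form (ii) holds if and only if $R_{\alpha s}=0$. Form (i) holds if and only if
$R_{\alpha s}=0$ and $R_{a\lambda}=0$.
\end{obs}

\begin{proof}
Either form differs from Equation~\eqref{eq:marginal} by $D\nabla_\pi\ln p(\pi)$,
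where the constant matrix $D$ collects the omitted blocks of $R$. Suppose this
difference vanishes identically and $D$ has a non-zero row $d$. Then $p(\pi)$ is
constant along all lines parallel to $d$, so it cannot integrate to one.
\end{proof}

Each version of the Free Energy Lemma replaces $-\ln p(\pi)$ by a free energy in
the corresponding expression. By Observation~\ref{obs:forms}, the versions for
forms (i) and (ii) are the version for form (iii) applied to special matrices
$R$. We can therefore decide all three together.

\section{Criterion for the Free Energy Lemma}\label{sec:fel}

By a \emph{variational density} we mean any family of probability densities
$q(\Psi|\lambda)$ for which
\begin{align}
  K(\pi):=\KL[q(\Psi|\lambda)\,\|\,p(\Psi|\pi)]
\end{align}
is finite and continuously differentiable. As in \citep{biehl2021}, $q$ may not
depend on $b$. No parametric form is imposed. The free energy is
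$F=-\ln p(\pi)+K$. We call $q$ \emph{admissible} if
$f_\alpha=-G_{\alpha\pi}\nabla_\pi F$ everywhere, and we say that the Free Energy
Lemma holds if an admissible $q$ exists. By Equation~\eqref{eq:marginal},
admissibility means $G_{\alpha\pi}\nabla_\pi K=0$, or equivalently
\begin{align}\label{eq:Kinv}
  K(\pi+v_\pi)=K(\pi)\quad\text{for all $\pi$ and all $v\in V$.}
\end{align}

We will use the following fact. For any probability densities $q,r$ and any
vector $t\neq0$,
\begin{align}\label{eq:escape}
  \KL[q\,\|\,\tau_{kt}r]\to\infty\quad\text{as }k\to\infty.
\end{align}
To see this, take a ball $B$ of $q$-probability at least $1/2$, and let $y_k$ be
its probability under $\tau_{kt}r$. Then $y_k\to0$. The data processing
inequality for the indicator of $B$ bounds the divergence from below by
$\frac12\ln(1/y_k)-\ln2$. In particular, no probability density is invariant
under a non-zero translation.

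\begin{obs}\label{obs:fel}
Assume Equation~\eqref{eq:flow} with $\Gamma$ positive semidefinite, and
Condition~\ref{con:flow}(a). The Free Energy Lemma holds if and only if there is
an $n_\psi\times n_\lambda$ matrix $L$ with
\begin{align}\label{eq:crit}
  R_{\alpha\psi}=G_{\alpha\lambda}L^\top.
\end{align}
If $\Gamma$ is positive definite, this is equivalent to
\begin{align}\label{eq:Delta}
  \Delta:=R_{a\psi}-R_{a\lambda}G_{\lambda\lambda}^{-1}R_{\lambda\psi}=0.
\end{align}
In that case $L^\top=G_{\lambda\lambda}^{-1}R_{\lambda\psi}$, and every
admissible $q$ satisfies
\begin{align}\label{eq:rigid}
  K(\pi)=\KL[\tau_{L(\lambda-\lambda')}\,q(\Psi|\lambda')\,\|\,p(\Psi|\pi)]
  \quad\text{for all $\pi=(b,\lambda)$ and all $\lambda'$.}
\end{align}
\end{obs}

\begin{proof}
For $v=G_{\alpha x}^\top u$ we have $v_\psi=R_{\alpha\psi}^\top u$ and
$v_\lambda=G_{\alpha\lambda}^\top u$. So Equation~\eqref{eq:crit} says that
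$v_\psi=Lv_\lambda$ for all $v\in V$. Such an $L$ exists exactly when every
$v\in V$ with $v_\lambda=0$ also has $v_\psi=0$.

Suppose there is no such $L$, and pick $v\in V$ with $v_\lambda=0$ and
$v_\psi\ne0$. Moving along $v_\pi$ leaves any variational density unchanged,
while by Equation~\eqref{eq:symV} it translates the posterior. Thus
\begin{align}
  K(\pi+kv_\pi)=\KL[q(\Psi|\lambda)\,\|\,\tau_{kv_\psi}p(\Psi|\pi)]\to\infty
\end{align}
by Equation~\eqref{eq:escape}, and Equation~\eqref{eq:Kinv} fails.

Suppose instead that $L$ exists. Take any bounded density $q_0$ of compact
support and put $q(\Psi|\lambda)=\tau_{L\lambda}q_0$. Then
\begin{align}
  K(\pi)=\int q_0\ln q_0\dd\psi-\int q_0(\psi)\ln p(\psi+L\lambda|\pi)\dd\psi
\end{align}
is finite and smooth. Replacing $\pi$ by $\pi+v_\pi$ translates both arguments of
the divergence by $Lv_\lambda=v_\psi$. Hence Equation~\eqref{eq:Kinv} holds.

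Now let $\Gamma$ be positive definite. The $\lambda$ rows of
Equation~\eqref{eq:crit} determine $L$, and its $a$ rows become
Equation~\eqref{eq:Delta}. Since $G_{\lambda\lambda}$ is invertible, there is a
$v\in V$ with $v_\lambda=\lambda-\lambda'$. For admissible $q$,
\begin{align}
  K(\pi)=K(\pi-v_\pi)
  =\KL[q(\Psi|\lambda')\,\|\,\tau_{-L(\lambda-\lambda')}p(\Psi|\pi)].
\end{align}
Translating both arguments gives Equation~\eqref{eq:rigid}.
\end{proof}

For Ornstein--Uhlenbeck processes, \citep[Appendix~C]{biehl2021} derives
necessary conditions on the gradient of the mean of $q$. These are the
forerunners of Equation~\eqref{eq:crit}, with that gradient in the role of
$L^\top$. The first and last counterexamples of that appendix have $\Delta=1/4$
and $\Delta=-4/9$.

Failure is in fact typical of linear systems. Fix any dimensions and $\Gamma=I$,
and let $f(x)=Mx$ range over the stable matrices $M$ that satisfy
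Condition~\ref{con:flow}. The ergodic covariance $\Sigma$ solves
$M\Sigma+\Sigma M^\top=-2I$, and $R=-M\Sigma-I$, so $\Delta$ is a rational
function of $M$. It is non-zero at the first counterexample just mentioned,
padded with independent coordinates. The lemma therefore fails for almost every
such $M$.

\section{Necessity of Vanishing Gradients}\label{sec:grad}

The next step of \citep{friston2013} infers that $\nabla_aK$ and
$\nabla_\lambda K$ vanish. As \citep{biehl2021} points out, this could fail for
degenerate noise if $G_{aa}$ or $G_{\lambda\lambda}$ had a nullspace. Whether an
ergodic system allows this is left open there. It does not.

\begin{obs}\label{obs:grad}
Let $\Gamma$ be positive semidefinite, and assume Condition~\ref{con:flow}(a) and
form (i) or (ii). Then $G_{\alpha\alpha}$ is invertible, and $q$ is admissible if
and only if $\nabla_aK=0$ and $\nabla_\lambda K=0$. In form (i), both $G_{aa}$
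and $G_{\lambda\lambda}$ are invertible.
\end{obs}

\begin{proof}
Suppose $u^\top G_{\alpha\alpha}=0$ with $u\neq0$. Then $u\cdot f_\alpha=0$ and
$u^\top\Gamma_{\alpha\alpha}u=u^\top G_{\alpha\alpha}u=0$. So $u\cdot\alpha$ has
neither drift nor noise, and it is constant along trajectories. The half-space
$u\cdot\alpha>0$ is then invariant and has probability strictly between $0$ and
$1$, contrary to ergodicity. By Observation~\ref{obs:forms}, admissibility reads
$G_{\alpha\alpha}\nabla_\alpha K=0$, and in form (i) the matrix
$G_{\alpha\alpha}$ is block diagonal.
\end{proof}

\section{Distance between $q(\Psi|\lambda)$ and $p(\Psi|s,a,\lambda)$}
\label{sec:dist}

We now ask how good an admissible density can be. Call $q$ \emph{frozen} if
\begin{align}
  K(\pi)=\KL[q(\Psi|\lambda')\,\|\,p(\Psi|\pi)]
  \quad\text{for all $\pi$ and all $\lambda'$.}
\end{align}
The belief attached to the actual internal coordinates then fits the posterior no
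better than the belief attached to any others. By Equation~\eqref{eq:rigid},
every admissible density is frozen when $L=0$.

\begin{obs}\label{obs:frozen}
Assume Condition~\ref{con:flow} and one of the following:
\begin{description}
\item[(a)] form (i) or (ii) holds, and so does Condition~\ref{con:fact};
\item[(b)] form (i) holds, and $p(x)\to0$ as $|x|\to\infty$.
\end{description}
Then the Free Energy Lemma holds if and only if $R_{\alpha\psi}=0$, and this is
equivalent to $p(\psi|\pi)=p(\psi|s)$. Every admissible density is frozen.
\end{obs}

\begin{proof}
In both cases $R_{\alpha s}=0$ and $G_{\alpha\alpha}$ is invertible. So every
$v\in V$ has $v_s=0$, and $v_\alpha$ takes all values.

Suppose the lemma holds. We claim that $L=0$. In case (a), choose $v\in V$ with
$v_b=0$ and arbitrary $v_\lambda$. Equation~\eqref{eq:symboth} gives
$p(\Psi|b)=\tau_{Lv_\lambda}p(\Psi|b)$, so $Lv_\lambda=0$. Case (b) is proved in
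Appendix~\ref{app:sylvester}. Thus all admissible densities are frozen, and
$R_{\alpha\psi}=0$ by Equation~\eqref{eq:crit}.

If $R_{\alpha\psi}=0$, then $v_\psi=0$ on $V$, and Equation~\eqref{eq:symV} shows
that the posterior does not depend on $\alpha$. If the posterior does not depend
on $\alpha$, any fixed bounded density of compact support has
$\nabla_\alpha K=0$ and is admissible.
\end{proof}

The necessity of $p(\psi|\pi)=p(\psi|s)$ was noticed in
\citep[Appendix~C]{biehl2021} for Ornstein--Uhlenbeck processes in form (i) under
both conditions. Part (b) shows that, for densities vanishing at infinity, the
lemma of \citep{friston2013} yields only frozen beliefs even without
Condition~\ref{con:fact}. For general $L$, the best possible accuracy is as
follows.

\begin{obs}\label{obs:opt}
Assume Condition~\ref{con:flow}(a) and $\Delta=0$. Then
\begin{align}\label{eq:opt}
  \inf_{q\ \mathrm{admissible}}\E\,K(\Pi)
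  =-\ln\int\exp\big(\E\ln p(\psi+L\Lambda|\Pi)\big)\dd\psi\ \in[0,\infty].
\end{align}
This is zero if and only if $\Psi-L\Lambda$ is independent of $\Pi$. Under
Condition~\ref{con:fact}, it is zero if and only if $\Psi$ is independent of
$\Pi$.
\end{obs}

\begin{proof}
Put $r_\pi(\psi)=p(\psi+L\lambda|\pi)$, the conditional density of
$\Psi-L\Lambda$. Its average $\bar r=\E\,r_\Pi$ is a probability density. So
$m=\exp(\E\ln r_\Pi)$ is defined almost everywhere, and $0\le m\le\bar r$ by
Jensen's inequality. Let $Z=\int m\dd\psi\le1$.

For admissible $q$, Equation~\eqref{eq:rigid} gives $K(\pi)=\KL[q_0\|r_\pi]$ with
$q_0=q(\Psi|0)$. The function $q_0\ln(q_0/r_\pi)-q_0+r_\pi$ is non-negative, so
Tonelli's theorem yields
\begin{align}\label{eq:gibbs}
  \E\,\KL[q_0\|r_\Pi]=\int\Big(q_0\ln\frac{q_0}{m}-q_0+\bar r\Big)\dd\psi
  =\KL[q_0\,\|\,m/Z]-\ln Z,
\end{align}
where the value is $+\infty$ if $Z=0$. This proves the lower bound. If $Z>0$,
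restrict $m$ to the set where $|\psi|\le k$ and $m(\psi)\le k$, and normalise it
by its mass $Z_k$. For large $k$ the result is a bounded density $q_0$ of compact
support. Then $\tau_{L\lambda}q_0$ is admissible, and its average divergence is
$-\ln Z_k\to-\ln Z$.

We have $Z=1$ exactly when Jensen's inequality is an equality for almost every
$\psi$. By continuity, this means that $r_\pi$ does not depend on $\pi$. Under
Condition~\ref{con:fact}, $r_\pi=\tau_{-L\lambda}p(\Psi|b)$. Its independence of
$\lambda$ forces $L=0$, and then $\Psi$ is independent of $\Pi$. Conversely, if
$\Psi$ is independent of $\Pi$, Equation~\eqref{eq:symV} gives $v_\psi=0$ on $V$,
so $L=0$ and $Z=1$.
\end{proof}

The minimisation in Equation~\eqref{eq:gibbs} is the standard Gibbs variational
argument. Its value is the \emph{umlaut information} of $\Pi$ and
$\Psi-L\Lambda$ (see \citep[Proposition~7]{girardi2025}). The remaining entries
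of Table~\ref{tab:summary} show that the lemma does have informative solutions
outside the cases of Observation~\ref{obs:frozen}.

\begin{obs}\label{obs:sharp}
\begin{description}
\item[(a)] For all $\delta,C>0$ there is an Ornstein--Uhlenbeck process
satisfying Conditions~\ref{con:flow} and \ref{con:fact} that has an admissible
density with $\E K\le\delta$, while every density that ignores $\lambda$ has
$\E K\ge C$.
\item[(b)] There is an Ornstein--Uhlenbeck process in form (ii), satisfying
Condition~\ref{con:flow} but not Condition~\ref{con:fact}, that has an admissible
density with $q(\Psi|\lambda)=p(\Psi|\pi)$ for all $\pi$.
\end{description}
\end{obs}

\begin{proof}
The two processes are constructed in Appendix~\ref{app:examples}.
\end{proof}

\section{Interpretation via the Most Likely Internal Coordinates}
\label{sec:interp}

In this section we assume Conditions~\ref{con:flow} and \ref{con:fact}. The newer
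formulations \citep{friston2019,parr2020,friston2021} evaluate the free energy
only on the \emph{internal manifold} $\lambda=\bl(b)$. Here $\bl(b)$ is either
the mode or the mean of $p(\Lambda|b)$. Whenever it appears, we assume that it
exists and is unique for every $b$. According to \citep{friston2021}, the size of
the divergence is unimportant so long as it is roughly constant on this manifold.
For admissible densities, that requirement already forces frozen beliefs.

\begin{obs}\label{obs:section}
If $q$ is admissible, every value of $K$ is attained on the internal manifold. If
moreover $K$ is bounded on that manifold, then $q$ is frozen.
\end{obs}

\begin{proof}
The rows of the invertible matrix $G_{\pi\pi}$ are $\pi$ components of elements
of $V$ or of $W$. So any $\pi$ can be written as $(0,\bl(0))+w_\pi+v_\pi$ with
$w\in W$ and $v\in V$. Equation~\eqref{eq:symboth} gives
$\bl(w_b)=\bl(0)+w_\lambda$. Hence $K(\pi)=K(w_b,\bl(w_b))$ by
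Equation~\eqref{eq:Kinv}. If $L\ne0$, then
$K(b,\lambda)=\KL[q(\Psi|0)\|\tau_{-L\lambda}p(\Psi|b)]$ is unbounded by
Equation~\eqref{eq:escape}.
\end{proof}

We now give up admissibility. The exact version of the newer lemma stipulates
only that
\begin{align}\label{eq:exact}
  q(\Psi|\bl(b))=p(\Psi|b)\quad\text{for all }b.
\end{align}
A differentiable $K$ is then minimal on the manifold, so its gradient vanishes
there. The question is whether Equation~\eqref{eq:exact} can be met. For a
Gaussian density this is the kernel condition of \citep{dacosta2021}, which holds
generically when $n_\lambda\ge n_s+n_a$. That count does not take
Condition~\ref{con:flow} or restrictions on $R$ into account.

To allow any statistic in place of $\bl$, call a family of densities $q_b(\Psi)$
a \emph{conditional belief} if $q_b=q_{b'}$ whenever
$p(\Lambda|b)=p(\Lambda|b')$. The left hand side of Equation~\eqref{eq:exact} is
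an example. The \emph{solenoidal graph} of a system has vertices
$\psi,s,a,\lambda$, and two distinct vertices are joined if the corresponding
block of $R$ is non-zero. By the \emph{square} we mean the cycle with edges
$\psi s$, $s\lambda$, $\lambda a$ and $a\psi$.

\begin{obs}\label{obs:graph}
Fix any dimensions and a graph $H$ on $\{\psi,s,a,\lambda\}$. Consider the
systems that obey Equation~\eqref{eq:flow} with $\Gamma$ positive definite,
satisfy Conditions~\ref{con:flow} and \ref{con:fact}, and have solenoidal graph
contained in $H$.
\begin{description}
\item[(a)] If $H$ contains a triangle or the square, one of these systems
satisfies Equation~\eqref{eq:exact} with a posterior that depends on $b$.
\item[(b)] Otherwise, each of them has a constant $c>0$, depending only on $G$,
such that every conditional belief that is positive and differentiable in $b$
obeys
\begin{align}\label{eq:gap}
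  \big|\nabla_b\ln q_b(\psi)-\nabla_b\ln p(\psi|b)\big|
  \ \ge\ c\,\big|\nabla_b\ln p(\psi|b)\big|\quad\text{for all }\psi,b.
\end{align}
In particular, the posterior is a conditional belief only if $\Psi$ is
independent of $\Pi$.
\end{description}
\end{obs}

\begin{proof}
The examples for (a) are in Appendix~\ref{app:examples}. For (b), define two
subspaces of $\RR^{n_s+n_a}$:
\begin{align}
  \mathcal P=\{\xi:G_{\alpha b}\,\xi\in\ran R_{\alpha\psi}\},\qquad
  \mathcal Q=\{\xi:G_{\beta b}\,\xi\in\ran R_{\beta\lambda}\}.
\end{align}
Equation~\eqref{eq:infV} shows that $\nabla_b\ln p(\psi|b)\in\mathcal P$. Next,
if $R_{\beta\lambda}^\top u=0$, then $w=G_{\beta x}^\top u$ has $w_\lambda=0$. By
Equation~\eqref{eq:symboth}, $p(\Lambda|b)$ is constant along
$w_b=G_{\beta b}^\top u$, and hence so is $q_b$. Thus
$G_{\beta b}\nabla_b\ln q_b(\psi)$ is orthogonal to $\ker R_{\beta\lambda}^\top$,
which means that $\nabla_b\ln q_b(\psi)\in\mathcal Q$. It suffices to show that
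$\mathcal P\cap\mathcal Q=\{0\}$. We can then take for $c$ the least distance
from a unit vector of $\mathcal P$ to $\mathcal Q$, or $c=1$ if
$\mathcal P=\{0\}$.

Suppose $0\ne(\xi_s,\xi_a)\in\mathcal P\cap\mathcal Q$. Then there are $\xi_\psi$
and $\xi_\lambda$ with
\begin{align}
\begin{aligned}
  G_{aa}\xi_a+R_{as}\xi_s+R_{a\psi}\xi_\psi&=0,&\qquad
  R_{\lambda\psi}\xi_\psi+R_{\lambda s}\xi_s+R_{\lambda a}\xi_a&=0,\\
  G_{ss}\xi_s+R_{sa}\xi_a+R_{s\lambda}\xi_\lambda&=0,&
  R_{\psi\lambda}\xi_\lambda+R_{\psi a}\xi_a+R_{\psi s}\xi_s&=0.
\end{aligned}
\end{align}
Put $j_{yz}=\xi_y^\top R_{yz}\xi_z=-j_{zy}$ and
$\gamma_y=\xi_y^\top\Gamma_{yy}\xi_y$. Whenever $j_{yz}\ne0$, the edge $yz$
belongs to $H$. Multiplying each equation by the component of $\xi$ that indexes
its rows gives
\begin{align}\label{eq:balance}
\begin{aligned}
  \gamma_a+j_{as}+j_{a\psi}&=0,&\qquad
  j_{\lambda\psi}+j_{\lambda s}+j_{\lambda a}&=0,\\
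  \gamma_s+j_{sa}+j_{s\lambda}&=0,&
  j_{\psi\lambda}+j_{\psi a}+j_{\psi s}&=0.
\end{aligned}
\end{align}
Adding the two equations in each column, we find
\begin{align}\label{eq:cuts}
  0<\gamma_s+\gamma_a=j_{\psi a}+j_{\lambda s}=j_{s\psi}+j_{a\lambda}.
\end{align}
Both Equation~\eqref{eq:balance} and the hypothesis on $H$ are preserved by
exchanging $\psi\leftrightarrow\lambda$ and $s\leftrightarrow a$. We may
therefore assume that $j_{\psi a}\neq0$. We now use the absence of triangles
three times.
\begin{enumerate}
\item We have $j_{s\psi}\ne0$. Otherwise $j_{a\lambda}\ne0$ by
Equation~\eqref{eq:cuts}, and $j_{\psi\lambda}=-j_{\psi a}\ne0$ by
Equation~\eqref{eq:balance}. This would give the triangle $\psi a\lambda$.
\item Since $\psi sa$ is not a triangle, $j_{sa}=0$. Since $j_{s\psi}\ne0$, we
have $\xi_s\neq0$. Hence $j_{\lambda s}=\gamma_s>0$.
\item Since $\psi s\lambda$ is not a triangle, $j_{\lambda\psi}=0$. Hence
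$j_{a\lambda}=j_{\lambda s}>0$.
\end{enumerate}
So $H$ contains the square, a contradiction. This proves
Equation~\eqref{eq:gap}. If the posterior is itself a conditional belief, that
inequality gives $\nabla_b\ln p(\psi|b)=0$, and the last claim follows from
Condition~\ref{con:fact}.
\end{proof}

Of the $64$ graphs, $23$ contain a triangle, and the square is the only other one
in case (a). Every forest falls under case (b). This includes the three patterns
below, each of which has been used to derive the newer lemma.
\begin{itemize}
\item Condition~3 of \citep{biehl2021}, taken from
\citep[Equation~(12.4)]{friston2019}, allows only the edge $sa$.
\item The assumptions of \citep{parr2020}, as recorded in \citep{biehl2021},
allow no edges.
\item The reply \citep[Equation~(1.7)]{friston2021} allows only $\psi s$ and
$a\lambda$.
\end{itemize}
Combined with Conditions~\ref{con:flow} and \ref{con:fact}, each of them makes
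Equation~\eqref{eq:exact} impossible unless the posterior equals the prior,
however many internal coordinates there are.

\section{Consequences for \citep{friston2023}}\label{sec:statedep}

The formulation in \citep{friston2023} differs from the preceding ones in two
respects that matter here. It conditions the most likely internal coordinates on
$s$ alone. It also lets the antisymmetric matrix depend on the coordinates, so
that Equation~\eqref{eq:flow} is replaced by
\begin{align}\label{eq:flowx}
  f=(\Gamma+R(x))\nabla\ln p+\nabla\cdot R(x),\qquad R_{\alpha\beta}(x)=0,
\end{align}
where $(\nabla\cdot R)_i=\sum_k\partial_kR_{ik}$. The pattern of couplings is
that of \citep{friston2021}. The translation symmetries are no longer available,
but their consequences for this pattern can be recovered by another argument.

\begin{obs}\label{obs:chain}
Assume Equation~\eqref{eq:flowx} with $R$ smooth and $\Gamma$ constant and
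positive definite. Assume also Condition~\ref{con:flow}, and that the stationary
current $J=fp-\Gamma\nabla p$ is integrable over $\RR^n$. Then
\begin{align}\label{eq:chain}
  p(\psi,s,a,\lambda)=p(\psi|s)\,p(s,a)\,p(\lambda|a).
\end{align}
In particular Condition~\ref{con:fact} holds, and so do the following statements.
\begin{description}
\item[(a)] The posterior is a conditional belief only if $\Psi$ is independent of
$\Pi$.
\item[(b)] Suppose that $\bl(b)$ is continuously differentiable, and that a
variational density satisfies $(\Gamma+R(x))_{\alpha\alpha}\nabla_\alpha K=0$ on
the internal manifold. Then
$K(b,\bl(b))=\KL[q(\Psi|\bl(0))\,\|\,p(\Psi|b)]$ for all $b$, so a single fixed
belief gives the same free energy there.
\item[(c)] Suppose that $p(a,\lambda|s)$ has a unique mode
$(\hat a(s),\hat\lambda(s))$ that is continuous in $s$, and that distinct values
of $s$ give distinct posteriors. If $q(\Psi|\hat\lambda(s))=p(\Psi|s)$ for all
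$s$, then $n_a\ge n_s$.
\end{description}
\end{obs}

\begin{proof}
Equation~\eqref{eq:chain} is proved in Appendix~\ref{app:chain}. It shows that a
conditional belief depends only on $a$ and the posterior only on $s$. If they
agree for all $(s,a)$, both are constant. This gives (a).

For (b), Equation~\eqref{eq:chain} lets us write $K=K(s,\lambda)$ and
$\bl=\bl(a)$. The matrix $(\Gamma+R(x))_{\alpha\alpha}$ is invertible, so
$\nabla_\lambda K(s,\bl(a))=0$ for all $s$ and $a$. By the chain rule,
$K(s,\bl(a))$ does not depend on $a$.

For (c), we have $p(a,\lambda|s)=p(a|s)p(\lambda|a)$, so $\hat\lambda(s)$ is the
unique maximiser of $p(\lambda|\hat a(s))$. Thus $\hat a(s)$ determines
$\hat\lambda(s)$, hence the posterior, and hence $s$. So $\hat a$ is a continuous
injection of $\RR^{n_s}$ into $\RR^{n_a}$, and invariance of domain gives
$n_a\ge n_s$.
\end{proof}

The conditional independences in Equation~\eqref{eq:chain} are those that the
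sparse coupling conjecture, discussed in \citep{heins2022}, predicts for this
pattern. In \citep{friston2023} they are obtained by requiring each term of the
relevant Jacobian entries to vanish separately. In \citep{heins2022} they are
derived for Gaussian densities from Condition~\ref{con:fact} and a locality
restriction on $R(x)$, and it is suggested that a non-local $R(x)$ might give a
counterexample. Observation~\ref{obs:chain} shows that they follow from
Condition~\ref{con:flow} without these assumptions when the current is
integrable.

Part (c) restricts the version that conditions on $s$, but does not exclude it.
For example, take scalar coordinates, $\Gamma=I$ and $R=0$, with
$s\sim\NN(0,1)$, $\psi|s\sim\NN(s,1)$, $a|s\sim\NN(s,1)$ and
$\lambda|a\sim\NN(a,1)$. Then $\hat\lambda(s)=s$ determines the posterior.

\section{Conclusions}

For constant diffusion and solenoidal matrices and under
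Condition~\ref{con:flow}, the original Free Energy Lemma is equivalent to the
solvability of the linear equation \eqref{eq:crit}. With non-degenerate noise,
its solutions have the free energy of a rigidly translated belief. Under both
Markov blanket conditions, the forms used in \citep{friston2013,friston2019}
admit only frozen beliefs. The general form admits accurate beliefs, but exact
ones only when the posterior is constant.

Under the same assumptions, exact inference of a non-constant posterior by the
most likely internal coordinates given the blanket needs a triangle or the square
among the solenoidal couplings, and each of these five patterns is realised by an
example. The restrictions on $R$ that were introduced to obtain a gradient flow
remove all five. We have not classified coordinate-dependent solenoidal matrices
beyond the pattern of Section~\ref{sec:statedep}. Approximate gradient flows and
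formulations in terms of paths also lie outside our results.

\appendix

\section{Proof of Observation~\ref{obs:frozen} in Case (b)}\label{app:sylvester}

We assume form (i), Condition~\ref{con:flow} and Equation~\eqref{eq:crit}, and
show that $L=0$. By Observation~\ref{obs:forms}, the blocks $R_{as}$,
$R_{\lambda s}$ and $R_{a\lambda}$ vanish. Equation~\eqref{eq:crit} then gives
$R_{a\psi}=0$ and $R_{\lambda\psi}=G_{\lambda\lambda}L^\top$.

First we find a point at which $U=-\nabla^2\ln p$ is positive definite. Choose
$r>0$ such that $p(x)<p(0)/2$ for $|x|=r$, and put $\epsilon=(\ln2)/r^2$. The
function $\ln p(x)+\epsilon|x|^2$ is smaller on this sphere than at the origin,
so it has a local maximum inside. At that point $U-2\epsilon I$ is positive
semidefinite.

The Jacobian of $f$ at this point is $-GU$. By Condition~\ref{con:flow}, its
$\lambda\psi$, $s\lambda$ and $\psi\lambda$ blocks vanish:
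\begin{align}
  R_{\lambda\psi}U_{\psi\psi}+G_{\lambda\lambda}U_{\lambda\psi}&=0,\\
  R_{s\psi}U_{\psi\lambda}+G_{ss}U_{s\lambda}&=0,\\
  G_{\psi\psi}U_{\psi\lambda}+R_{\psi s}U_{s\lambda}
   +R_{\psi\lambda}U_{\lambda\lambda}&=0.
\end{align}
The first equation gives $U_{\psi\lambda}=-U_{\psi\psi}L$. The second gives
$U_{s\lambda}=-G_{ss}^{-1}R_{s\psi}U_{\psi\lambda}$. Substituting these and
$R_{\psi\lambda}=-LG_{\lambda\lambda}^\top$ into the third, we obtain
\begin{align}\label{eq:sylv}
  (TU_{\psi\psi})\,L+L\,(G_{\lambda\lambda}^\top U_{\lambda\lambda})=0,
  \qquad T=G_{\psi\psi}+R_{s\psi}^\top G_{ss}^{-1}R_{s\psi}.
\end{align}
Both $T$ and $G_{\lambda\lambda}^\top$ have positive definite symmetric part. If
$X$ has this property and $Y$ is symmetric positive definite, then $XY$ is
similar to $Y^{1/2}XY^{1/2}$, so its eigenvalues have positive real part. Hence
$TU_{\psi\psi}$ and $-G_{\lambda\lambda}^\top U_{\lambda\lambda}$ have no common
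eigenvalue. Sylvester's theorem states that $X_1L=LX_2$ has only the solution
$L=0$ when $X_1$ and $X_2$ have no common eigenvalue. Applied to
Equation~\eqref{eq:sylv}, it gives $L=0$.

\section{Examples for Observations~\ref{obs:sharp} and \ref{obs:graph}}
\label{app:examples}

All examples have four scalar coordinates, $\Gamma=I$, and a centred Gaussian
density with positive definite precision matrix $U$. The drift is $f(x)=-GUx$. By
the remark on eigenvalues in Appendix~\ref{app:sylvester}, $-GU$ is stable, so
the processes are ergodic. We always take $q(\Psi|\lambda)=\NN(\lambda,1)$.

Suppose that Condition~\ref{con:fact} holds, and that the conditional means of
$\psi$ and $\lambda$ given $b$ are $A_ss+A_aa$ and $N_ss+N_aa$. The gradients of
$\ln p(\psi|b)$ and $\ln p(\lambda|b)$ are then multiples of $(1,-A_s,-A_a,0)$
and $(0,-N_s,-N_a,1)$. By Observation~\ref{obs:sym}, Condition~\ref{con:flow}
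says that $G_{\alpha x}$ annihilates the first vector and $G_{\beta x}$ the
second. Explicitly,
\begin{align}\label{eq:scalar}
\begin{aligned}
  R_{\psi a}&=R_{sa}A_s-A_a,&\qquad
  R_{\psi\lambda}&=R_{s\lambda}A_s+R_{a\lambda}A_a,\\
  R_{s\lambda}&=N_s+R_{sa}N_a,&
  R_{\psi\lambda}&=R_{\psi s}N_s+R_{\psi a}N_a.
\end{aligned}
\end{align}
The conditional variances and the density of $b$ play no part.

\paragraph{Observation~\ref{obs:sharp}(a).}
Define a density satisfying Condition~\ref{con:fact} by
\begin{align}
  s\sim\NN(0,\sigma^2),\quad a|s\sim\NN(s,\epsilon^2),\quad
  \psi|b\sim\NN(s,1),\quad\lambda|b\sim\NN(2a-s,\epsilon^2).
\end{align}
Let $R_{\psi s}=1$ and $R_{\psi\lambda}=R_{s\lambda}=-1$, and let the other
entries above the diagonal be zero. Equation~\eqref{eq:scalar} holds with
$A=(1,0)$ and $N=(-1,2)$. We have $K=(\lambda-s)^2/2$. The two components of
$G_{\alpha\pi}\nabla_\pi K$ are $\partial_aK=0$ and
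$\partial_sK+\partial_\lambda K=0$, so $q$ is admissible. Since
$\lambda-s=2(a-s)+(\lambda-2a+s)$ has variance $5\epsilon^2$, we get
$\E K=5\epsilon^2/2$.

For a density that ignores $\lambda$, use Equation~\eqref{eq:gibbs} with
$r_\pi=\NN(s,1)$. Then $Z=e^{-\sigma^2/2}$, so the average divergence is at least
$\sigma^2/2$. It remains to choose $\epsilon$ small and $\sigma$ large.

\paragraph{Observation~\ref{obs:sharp}(b).}
Take $p\propto\exp\big(-\frac12[(\psi-\lambda)^2+(\lambda-s-a)^2+s^2+a^2]\big)$
and the following $G$:
\begin{align}
U=\begin{pmatrix}1&0&0&-1\\0&2&1&-1\\0&1&2&-1\\-1&-1&-1&2\end{pmatrix},\qquad
G=\begin{pmatrix}1&1&-4&-1\\-1&1&0&0\\4&0&1&4\\1&0&-4&1\end{pmatrix}.
\end{align}
The drift matrix is
\begin{align}
-GU=\begin{pmatrix}-2&1&6&0\\1&-2&-1&0\\0&3&2&-3\\0&5&9&-5\end{pmatrix},
\end{align}
so Condition~\ref{con:flow} holds. Form (ii) holds because $R_{\alpha s}=0$. The
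posterior is $p(\Psi|\pi)=\NN(\lambda,1)$. It depends on $\lambda$, so
Condition~\ref{con:fact} fails. It equals $q(\Psi|\lambda)$, so $K=0$ and $q$ is
admissible.

\paragraph{Observation~\ref{obs:graph}(a).}
Let Condition~\ref{con:fact} hold with $b$ standard normal, both conditional
variances equal to one, and $A=N\ne0$. Then $p(\Psi|b)=\NN(\bl(b),1)$ depends on
$b$ and satisfies Equation~\eqref{eq:exact}. Each row below solves
Equation~\eqref{eq:scalar}.
\begin{center}
\begin{tabular}{l|c|rrrrrr}
solenoidal graph & $A=N$ & $R_{\psi s}$ & $R_{\psi a}$ & $R_{\psi\lambda}$
 & $R_{sa}$ & $R_{s\lambda}$ & $R_{a\lambda}$\\ \hline
triangle $\psi s\lambda$ & $(1,0)$ & $1$ & $0$ & $1$ & $0$ & $1$ & $0$\\
triangle $\psi a\lambda$ & $(0,1)$ & $0$ & $-1$ & $-1$ & $0$ & $0$ & $-1$\\
triangle $sa\lambda$ & $(1,1)$ & $0$ & $0$ & $0$ & $1$ & $2$ & $-2$\\
triangle $\psi sa$ & $(1,1)$ & $2$ & $-2$ & $0$ & $-1$ & $0$ & $0$\\
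square & $(1,1)$ & $1$ & $-1$ & $0$ & $0$ & $1$ & $-1$
\end{tabular}
\end{center}
For larger dimensions, append independent standard Ornstein--Uhlenbeck
coordinates, and let $q$ be standard normal in the added external coordinates.

\section{Factorisation for a Coordinate-Dependent Solenoidal Matrix}
\label{app:chain}

We prove Equation~\eqref{eq:chain}. Equation~\eqref{eq:flowx} gives
$J_i=\sum_k\partial_k(pR_{ik})$. Since $R_{\alpha\beta}=0$ and $R$ is
antisymmetric,
\begin{align}\label{eq:divfree}
  \nabla_\alpha\cdot J_\alpha
  =\sum_{i,k\in\alpha}\partial_i\partial_k(pR_{ik})=0.
\end{align}
Fix $s$. For functions $\rho$ of $\alpha$, put
$\mathcal J[\rho]=f_\alpha(s,\cdot)\rho-\Gamma_{\alpha\alpha}\nabla\rho$. By
Condition~\ref{con:flow}(a) this operator does not involve $\psi$.
Equation~\eqref{eq:divfree} thus says that $\rho_1=p(\psi,s,\cdot)$ and
$\rho_2=p(\psi',s,\cdot)$ solve the same stationary Fokker--Planck equation
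$\nabla\cdot\mathcal J[\rho_i]=0$. By Fubini's theorem, for almost every
$(s,\psi,\psi')$ the functions $\rho_i$ and $\mathcal J[\rho_i]$ are integrable
in $\alpha$. For such a triple we show that $\rho_1$ and $\rho_2$ are
proportional. The argument is a standard one for uniqueness (compare
\citep[Chapter~4]{bogachev2015}), and we give it in full.

Let $\rho=\rho_1+\rho_2$ and $h=\rho_1/\rho\in(0,1)$, so that
$\mathcal J[\rho_1]=h\mathcal J[\rho]-\rho\,\Gamma_{\alpha\alpha}\nabla h$. Let
$\theta$ be smooth and compactly supported, with $0\le\theta\le1$. Both currents
are divergence free, so
\begin{align}
  \int\nabla(\theta^2h)\cdot\mathcal J[\rho_1]\dd\alpha
  -\frac12\int\nabla(\theta^2h^2)\cdot\mathcal J[\rho]\dd\alpha=0.
\end{align}
On expanding, the terms containing $\nabla h\cdot\mathcal J[\rho]$ cancel. With
$I_\theta=\int\theta^2\rho\,\nabla h^\top\Gamma_{\alpha\alpha}\nabla h\dd\alpha$,
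we are left with
\begin{align}
\begin{aligned}
  I_\theta&=\int\theta h^2\,\nabla\theta\cdot\mathcal J[\rho]\dd\alpha
   -2\int\theta h\rho\,\nabla\theta^\top\Gamma_{\alpha\alpha}\nabla h\dd\alpha\\
  &\le\int|\nabla\theta|\,|\mathcal J[\rho]|\dd\alpha+\frac12I_\theta
   +2\int\rho\,\nabla\theta^\top\Gamma_{\alpha\alpha}\nabla\theta\dd\alpha.
\end{aligned}
\end{align}
Choose $\theta$ equal to one on the ball of radius $r$, with
$|\nabla\theta|\le1/r$. Then $I_\theta\to0$ as $r\to\infty$. Since $\rho>0$ and
$\Gamma_{\alpha\alpha}$ is positive definite, $\nabla h=0$.

Therefore $\nabla_\alpha\ln p(\psi,s,\alpha)=\nabla_\alpha\ln p(\psi',s,\alpha)$
for almost every $(s,\psi,\psi')$, and by continuity for all of them. So $p$ is a
function of $(\psi,s)$ times a function of $(s,\alpha)$, which gives
$p(\psi|\pi)=p(\psi|s)$. The same argument with $\psi\leftrightarrow\lambda$ and
$s\leftrightarrow a$, using Condition~\ref{con:flow}(b), gives
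$p(\lambda|\psi,b)=p(\lambda|a)$. Together these yield
Equation~\eqref{eq:chain}.

\end{document}
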